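\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\mathbf d_1}
\newcommand{\Dt}{D^y_{t,\omega}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{Sharp limits of the lifted functional approach to\\ mean field games with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerenzia and Palmer recast mean field games with common noise as a lifted system of path dependent equations, which they solve for linear-quadratic data. We study when this system has a classical solution before the terminal time. Our games are set on the torus, with quadratic Hamiltonian, unit volatilities, a smooth positive initial density, and data smooth in the state. Let the couplings be monotone, of zero spatial mean, and $\alpha$-H\"older in the measure, and let the exogenous drift be $\gamma$-H\"older in time, where $\alpha,\gamma\in(0,1]$. All such games have a classical lifted solution if and only if $(1+\alpha)(3+2\gamma)>4$. Without monotonicity, smoothness and uniqueness do not suffice. For each small horizon we construct smooth couplings on the circle whose equilibrium is unique and strong, but is a nowhere continuous function of the common noise path.
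\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks for which data the lifted functional approach of Cerenzia-Palmer \cite{CP} produces a solution. In that approach, the equilibrium of a mean field game is written as a function of the strict past $\omega$ of the common noise and of a free variable $y$ standing for its present value. The stochastic PDEs of the game become deterministic parabolic equations, corrected by a term called the compensator. It is proved in \cite{CP} that a classical solution of the lifted system, subject to a flow transformation condition, yields a strong solution of the game. Such solutions are then computed for several linear-quadratic models. There is no general existence theorem, although Appendix B of \cite{CP} proposes a fixed point argument in a space of continuous functionals.

For monotone couplings with two derivatives in the measure, the regularity one needs comes from the classical solution of the master equation due to Cardaliaguet-Delarue-Lasry-Lions \cite{CDLL}, since derivatives in $y$ are derivatives along translations of the measure. For rougher monotone data there are weak notions of solution of the master equation; see Mou-Zhang \cite{MZ} and Bertucci \cite{Ber}. These notions do not supply second derivatives. Without monotonicity, Carmona-Delarue-Lacker \cite{CDL} and Cardaliaguet-Seeger-Souganidis \cite{CSS} construct weak equilibria, which are strong when pathwise uniqueness holds. That argument gives only measurable dependence on the noise.

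We prove a sharp threshold for the monotone case, consisting of an existence theorem and a matching counterexample. A second example shows that, without monotonicity, measurable dependence cannot be upgraded to continuity, even for a smooth game with a unique equilibrium.

\subsection*{Conceptual Overview}

A typical player on the torus $\TT^d$ has initial density $\ell$ and solves
\[
\text{minimize}\quad \EE\Big[\int_0^T\Big(\frac12|a_t|^2+f(t,X_t,m_t)\Big)dt+g(X_T,m_T)\Big]
\]
subject to $dX_t=(b(t,X_t)+a_t)\,dt+dB_t+dW_t$. Here $B$ is the individual noise, $W$ is the common noise, and $m_t$ is the distribution of the players. We work in the frame moving with the common noise and suppress the variable $x$. Set
\begin{gather*}
\tilde b(t,y)=b(t,\cdot+y),\qquad \tilde f(t,r,y)=f(t,\cdot+y,r(\cdot-y)),\qquad \tilde g(r,y)=g(\cdot+y,r(\cdot-y)),\\
\cH(t,u,r,y)=\tfrac12\Delta_xu-\tfrac12|\partial_xu|^2+\tilde b(t,y)\cdot\partial_xu+\tilde f(t,r,y).
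\end{gather*}
With $Y=W$ and $m_t=r_t(\cdot-W_t)$, the mean field game system is
\begin{equation}\label{S}
\begin{cases}
du_t=-\cH(t,u_t,r_t,Y_t)\,dt+dM_t,& u_T=\tilde g(r_T,Y_T),\\
\partial_tr_t=\frac12\Delta_xr_t+\dv\big(r_t(\partial_xu_t-\tilde b(t,Y_t))\big),& r_0=\ell,
\end{cases}
\end{equation}
where $M$ is a martingale. In the same frame, the lifted system of \cite{CP}, with its flow transformation condition, asks for $\hat u(t,\omega,y)$ and $\hat r(t,\omega)$ such that
\begin{equation}\label{L}
\begin{cases}
\Dt\hat u+\frac12\Delta_y\hat u+\cH(t,\hat u,\hat r,y)=0,&\hat u(T,\omega,y)=\tilde g(\hat r(T,\omega),y),\\
\Dt\hat r=\frac12\Delta_x\hat r+\dv\big(\hat r(\partial_x\hat u-\tilde b(t,y))\big),&\hat r(0,\omega)=\ell.
\end{cases}
\end{equation}
The compensated time derivative $\Dt$ is the time derivative obtained by holding the noise at the value $y$ from time $t$ on.

Assume that the data are smooth in $x$ and that $\ell>0$. Suppose $f,g$ are monotone, have zero mean in $x$, and are $\alpha$-H\"older in the measure. Suppose $b$ is $\gamma$-H\"older in time. For $\alpha,\gamma\in(0,1]$, Theorems \ref{thm:above} and \ref{thm:below} show that \eqref{L} is classically solvable for all such data exactly when
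\begin{equation}\label{threshold}
(1+\alpha)(3+2\gamma)>4.
\end{equation}
In particular, if $b=0$, then every $\alpha>0$ gives two derivatives in $y$ for $t<T$, although the couplings need not have one.

The exponents can be explained as follows when $\gamma\le1/2$. During a time $\delta$ the noise moves by $\delta^{1/2}$ and displaces $r$ by $\delta^{3/2}$. To leading order this displacement is linear in $\int W\,dt$. The pair $(W,\int W\,dt)$ has a smooth density, so this part does no harm. The remaining displacement has size $\delta^{3/2+\gamma}$. Monotonicity makes the value function H\"older in $r$ with the improved exponent
\[
\beta:=\frac{1+\alpha}2 .
\]
Condition \eqref{threshold} says that the resulting error $\delta^{\beta(3/2+\gamma)}$ is $o(\delta)$.

In Theorem \ref{thm:wild} we drop monotonicity and take $d=1$, $b=0$ and $T$ small. We fix a smooth functional $\Theta$ of the noise. For an arbitrary Borel set $\Gamma\subset\R$, we construct smooth couplings for which the equilibrium is unique and strong, and $1_\Gamma(\Theta)$ is a continuous function of $m_T$. For a suitable $\Gamma$, the equilibrium is therefore discontinuous at every path. Thus no fixed point argument in a space of continuous lifted functionals can cover all smooth couplings.

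\subsection*{Reader's Guide}

Section \ref{sec:notation} gives the notions of solution. Section \ref{sec:monotone} constructs the only possible lifted solution of a monotone game. Sections \ref{sec:above} and \ref{sec:below} prove the two halves of the threshold. Section \ref{sec:wild} contains the nowhere continuous equilibrium and can be read directly after Section \ref{sec:notation}. Two arguments of a standard kind are placed in the appendices.

\section{Notation and technical preliminaries}\label{sec:notation}

Let $\TT=\R/2\pi\mathbb Z$, and let $\cP$ be the set of probability measures on $\TT^d$ with the $1$-Wasserstein distance $\dd$. We identify measures with their densities and write $\langle\psi,r\rangle=\int\psi\,dr$. Functions of $x$ are regarded as elements of $C^\infty=C^\infty(\TT^d)$. For maps into $C^\infty$, the words bounded, continuous, H\"older and differentiable refer to each $C^k$ norm $\|\cdot\|_k$, with constants depending on $k$. \emph{Throughout, $b(t)$, $f(t,\mu)$ and $g(\mu)$ are continuous maps into $C^\infty$, and $\ell$ is smooth and positive.}

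\begin{defn}
The data are \emph{monotone} if $\langle g(\mu)-g(\nu),\mu-\nu\rangle\ge0$ for all $\mu,\nu\in\cP$, and likewise for each $f(t,\cdot)$. They are \emph{of class $(\alpha,\gamma)$}, where $\alpha,\gamma\in(0,1]$, if in addition $f,g$ have zero mean in $x$, are $\alpha$-H\"older in $\mu$ uniformly in $t$, and $b$ is $\gamma$-H\"older in $t$.
\end{defn}

Subtracting the means of $f$ and $g$ affects neither monotonicity nor the players' choices. It does change $u$ by a process independent of $x$, and we use this normalization in Lemma \ref{lem:holder}.

\subsection*{Solutions of the stochastic system}

A \emph{stochastic basis} is a probability space with a complete right-continuous filtration $(\cG_t)$ and a $(\cG_t)$-Brownian motion $W$. A \emph{solution} of \eqref{S} is an adapted pair $(u,r)$. We require that $u$ be c\`adl\`ag with values in a deterministic bounded subset of $C^\infty$, that each $M(x)$ be a martingale, and that $r$ be a continuous $\cP$-valued distributional solution of the forward equation. The solution is \emph{strong} if it is adapted to the completed filtration of $W$. We also start \eqref{S} from a general point $(t_0,r,y)$, meaning that $r_{t_0}=r$ and $Y_t=y+W_t-W_{t_0}$.

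The next two statements follow the method of \cite{CDLL,CD}. Appendix \ref{app:master} proves them under our assumptions.

\begin{lemma}\label{lem:short}
Let the couplings be bounded in $C^\infty$ and Lipschitz from $\cP$ to $C^1$. They may be random, with $f$ progressive and $g$ measurable for $\cG_T$, provided the bounds are deterministic. There is $T_0>0$, depending only on these bounds and those of $b$, such that \eqref{S} has exactly one solution whenever $T-t_0\le T_0$.
\end{lemma}

\begin{prop}\label{prop:master}
For monotone data, \eqref{S} has exactly one solution from each starting point. There is a bounded continuous map $U:[0,T]\times\cP\times\R^d\to C^\infty$, monotone in $r$, such that $u_t=U(t,r_t,Y_t)$ and
\begin{equation}\label{translation}
U(t,r,y)=U(t,r(\cdot-y),0)(\cdot+y).
\end{equation}
Two solutions driven by the same $Y$ satisfy
\begin{equation}\label{duality}
\EE\langle u_t-u'_t,r_t-r'_t\rangle\ge\frac12\,\EE\int_t^T\big\langle|\partial_x(u_s-u'_s)|^2,r_s+r'_s\big\rangle\,ds.
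\end{equation}
\end{prop}

\subsection*{Classical lifted solutions}

Let $\Omega=D([0,T];\R^d)$ with the uniform norm. A map $\hat\varphi(t,\omega,y)$ is a \emph{lifted functional} if it depends on $\omega$ only through its restriction to $[0,t)$. As in \cite{CP},
\[
\Dt\hat\varphi(t,\omega,y)=\lim_{\eps\downarrow0}\eps^{-1}\big[\hat\varphi(t+\eps,\omega1_{[0,t)}+y1_{[t,T]},y)-\hat\varphi(t,\omega,y)\big].
\]

\begin{defn}\label{def:classical}
A \emph{classical lifted solution} is a pair of bounded continuous lifted functionals $\hat u(t,\omega,y)\in C^\infty$ and $\hat r(t,\omega)\in C^\infty\cap\cP$ such that $\Dt\hat u$, $\partial_y\hat u$, $\partial^2_{yy}\hat u$ and $\Dt\hat r$ exist and are continuous for $t<T$, and \eqref{L} holds.
\end{defn}

This adapts the class $\hat{\mathbb C}^{1,2,2}$ of \cite{CP} to our data. We ask for boundedness and smoothness in $x$. We ask for no derivatives at $t=T$, where $g$ is only H\"older. We also use $\Dt$ as a whole, and do not require the ordinary derivative $\partial_t$ to exist.

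Under these continuity assumptions, the functional It\^o formula of Dupire \cite{Dup} (see \cite[Section 2]{CP} for the lifted form) reads
\[
d\hat\varphi=\big(\Dt\hat\varphi+\tfrac12\Delta_y\hat\varphi\big)dt+\partial_y\hat\varphi\cdot dW_t
\]
along the path that equals $\omega$ before $t_0$ and $Y$ afterwards. Hence a classical lifted solution, evaluated along this path, solves \eqref{S} from $(t_0,\hat r(t_0,\omega),y)$. This is the argument of \cite[Theorem 3.1]{CP}.

\section{The lifted functional of a monotone game}\label{sec:monotone}

In this section the data are monotone. Put $A(t,r,y)=\partial_xU(t,r,y)-\tilde b(t,y)$. For a fixed $\omega\in\Omega$, consider
\begin{equation}\label{F}
\partial_tr_t=\tfrac12\Delta r_t+\dv\big(r_tA(t,r_t,\omega_t)\big).
\end{equation}
Call a set of probability densities \emph{tame} if it is bounded in $C^\infty$ and bounded below by a positive constant. Since $A$ is bounded in $C^\infty$, linear parabolic estimates and the maximum principle apply. They show that solutions starting in a tame set stay in a larger tame set and are Lipschitz in time, uniformly in $\omega$. Solutions exist by Schauder's theorem in $C([t_0,T];\cP)$. We write $|\cdot|_{-1}$ for the $H^{-1}$ norm, so that $\dd(r,r')\le C|r-r'|_{-1}$.

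\begin{lemma}\label{lem:stable}
Let $r$ solve \eqref{F} on $[t_0,t_1]$, starting in a given tame set. Let $r'$ be a Lipschitz curve in $C^\infty\cap\cP$ that solves \eqref{F} with an additional term $\dv J_t$ on the right. Then
\[
|r_t-r'_t|_{-1}\le C|r_{t_0}-r'_{t_0}|_{-1}+C\int_{t_0}^t\|J_s\|_{L^2}\,ds .
\]
If $J=0$, then also
\[
\int_{t_0}^{t_1}\langle U(s,r_s,\omega_s)-U(s,r'_s,\omega_s),r_s-r'_s\rangle\,ds\le C|r_{t_0}-r'_{t_0}|^2_{-1}.
\]
The constant depends only on the data and the tame set.
\end{lemma}

\begin{proof}
Let $\rho=r-r'$, solve $-\dv(r\,\partial_x\psi)=\rho$, and put $N^2=\int r|\partial_x\psi|^2$. Then $N$ is comparable to $|\rho|_{-1}$. With primes denoting evaluation at $r'$,
\[
\partial_t\rho=\tfrac12\Delta\rho+\dv(\rho A')+\dv\big(r\,\partial_x(U-U')\big)-\dv J .
\]
We have $\frac d{dt}N^2=2\langle\psi,\partial_t\rho\rangle-\langle|\partial_x\psi|^2,\partial_tr\rangle$ and $\Delta\psi=-\rho/r-\partial_x\log r\cdot\partial_x\psi$. Therefore
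\begin{align*}
\frac d{dt}N^2+2\langle U-U',\rho\rangle={}&-\int\frac{\rho^2}r-\int\rho\,(\partial_x\log r+2A')\cdot\partial_x\psi\\
&-\int|\partial_x\psi|^2\partial_tr+2\int J\cdot\partial_x\psi .
\end{align*}
By Young's inequality, the right side is at most $CN^2+CN\|J\|_{L^2}$. Since $\langle U-U',\rho\rangle\ge0$, Gronwall's lemma gives the first claim. Integration in time then gives the second.
\end{proof}

\begin{prop}\label{prop:candidate}
For every $\omega\in\Omega$, equation \eqref{F} has exactly one solution $r^\omega$ with $r^\omega_0=\ell$. The maps
\begin{equation}\label{candidate}
\hat r(t,\omega)=r^\omega_t,\qquad \hat u(t,\omega,y)=U(t,r^\omega_t,y)
\end{equation}
are bounded continuous lifted functionals, and along $W$ they give the solution of \eqref{S}. Any classical lifted solution equals \eqref{candidate}.
\end{prop}

\begin{proof}
Lemma \ref{lem:stable} gives uniqueness, and hence strict non-anticipativity and the identification with the solution of \eqref{S}. Apply it next to $r'=r^{\omega'}$, with $J_t=r'_t(A(t,r'_t,\omega'_t)-A(t,r'_t,\omega_t))$. Since $A$ is uniformly continuous, $\hat r$ is continuous into $H^{-1}$. By interpolation it is continuous into $C^\infty$.

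For any classical lifted solution, It\^o's formula and Proposition \ref{prop:master} give $\hat u=U(t,\hat r,y)$. If $\omega$ is a step path, the second equation of \eqref{L} then says that $\hat r(\cdot,\omega)$ solves \eqref{F}. Step paths are dense in $\Omega$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:holder}
Let the data be of class $(\alpha,\gamma)$ and let $T'<T$. For $t\le T'$ and $r,r'$ in a given tame set,
\[
\|U(t,r,y)-U(t,r',y)\|_{H^1}\le C|r-r'|_{-1}^{\beta}.
\]
The same bound holds in every $C^k$ with any exponent smaller than $\beta$.
\end{lemma}

\begin{proof}
Let $\eps=|r-r'|_{-1}>0$. Solve \eqref{S} from $(t,r,y)$ and $(t,r',y)$, and put $w=u-u'$ and $n(s)=\EE\|\partial_xw_s\|_{L^2}$. Lemma \ref{lem:stable} gives $\dd(r_s,r'_s)\le C\eps$. Integrating \eqref{duality} in time and using the second part of that lemma, we get
\begin{equation}\label{weighted}
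\int_t^T(s-t)\,n(s)^2\,ds\le C\eps^2 .
\end{equation}
Let $\delta=c\,\eps^{(1-\alpha)/2}$, with $c>0$ fixed so that $\delta\le T-T'$. By \eqref{weighted}, some $s_1\in[t+\delta/2,t+\delta]$ has $n(s_1)\le C\eps/\delta$. Duhamel's formula for $w$ gives
\[
n(s)\le n(s_1)+C\int_s^{s_1}(\sigma-s)^{-1/2}n(\sigma)\,d\sigma+C\delta\eps^\alpha,\qquad t\le s\le s_1 .
\]
Hence $n\le C(\eps/\delta+\delta\eps^\alpha)\le C\eps^\beta$ on $[t,s_1]$. This bounds $\partial_xw_t$.

Since $f$ and $g$ have zero mean, integration of the backward equation in $x$ gives
\[
\Big|\int w_t\,dx\Big|\le C\int_t^Tn(s)\,ds\le C\delta\eps^\beta+C\eps\sqrt{\log(2T/\delta)}\le C\eps^\beta .
\]
Here we used \eqref{weighted} and Cauchy-Schwarz on $[s_1,T]$. The last claim follows by interpolation, since $U$ is bounded in $C^\infty$.
\end{proof}

\subsection*{Comparison with the literature}

The weighted norm in Lemma \ref{lem:stable} is the metric of Otto \cite{Otto}. A regularizing effect of monotonicity was proved for finite state spaces by Bertucci-Lasry-Lions \cite[Theorem 1]{BLL}, and \eqref{weighted} is an integrated analogue of their estimate. H\"older bounds for the master field under H\"older data also appear in \cite[Section 4]{Ber}.

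\section{Classical solutions above the threshold}\label{sec:above}

\begin{thm}\label{thm:above}
Let $d\ge1$ and $T>0$, and suppose $(1+\alpha)(3+2\gamma)>4$. For all data of class $(\alpha,\gamma)$, the pair \eqref{candidate} is the unique classical lifted solution.
\end{thm}

We compare $U$ with solutions of Kolmogorov's equation. For $z,\iota\in\R^d$, let
\[
\mathsf K_s\phi(z,\iota)=\EE\,\phi\Big(z+W_s,\ \iota+sz+\int_0^sW_\sigma\,d\sigma\Big),\qquad R(t,z,\iota)=\sqrt t+|z|+|\iota|^{1/3}.
\]
The variables $z,t,\iota$ have weights $1,2,3$. The following lemma is proved in Appendix \ref{app:schauder}.

\begin{lemma}\label{lem:schauder}
Let $\lambda\in(1,3)\setminus\{2\}$. Let $w$ be a continuous map from $[0,\delta_0]\times\R^{2d}$ to a Banach space, with $\|w\|\le K$ and
\begin{equation}\label{almost}
\|w(t,z,\iota)-\mathsf K_{s-t}w(s,\cdot)(z,\iota)\|\le KR(s,z,\iota)^\lambda,\qquad 0\le t\le s\le\delta_0 .
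\end{equation}
Then there is a polynomial $\pi(t,z)$ of weighted degree less than $\lambda$ such that $\partial_t\pi+\frac12\Delta_z\pi=0$ and $\|w-\pi\|\le CKR^\lambda$. Its coefficients are bounded by $CK$, and $C$ depends only on $d,\lambda,\delta_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:above}]
We may lower the exponents so that $\alpha<1$ and $\gamma\le1/2$ while keeping \eqref{threshold}. Choose $\vartheta\in(\alpha,\beta)$ with $\vartheta(3+2\gamma)>2$, and note that $\vartheta>1/2$. Fix $T'<T$ and put $\delta_0=(T-T')/2$.

On tame sets and for $t\le T'+\delta_0$, Lemma \ref{lem:holder} and \eqref{translation} show that $U$ is $\vartheta$-H\"older in $(r,y)\in H^{-1}\times\R^d$. Consequently
\[
h(t,r,y):=\cH(t,U(t,r,y),r,y)
\]
is $\alpha$-H\"older in $(r,y)$ there.

Fix $t_0\le T'$, $\omega\in\Omega$ and $y_0\in\R^d$, and put $r_0=\hat r(t_0,\omega)$. All constants below are independent of this base point. Until Step 3, we measure time from $t_0$ and the noise from $y_0$. Thus $U(t,r,z)$ stands for $U(t_0+t,r,y_0+z)$, and likewise for $A$, $h$ and $\tilde b$.

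Let $\bar r_t$ solve \eqref{F} from $r_0$ with the noise held at $z=0$. Let $E_1,\dots,E_d$ be vector fields in a fixed bounded subset of $C^\infty$, and write $z\cdot E=\sum_iz_iE_i$. Define
\begin{align*}
\rho(t,\iota)&=\bar r_t+\dv\big(r_0\,\chi(\iota)\cdot E\big),\\
w(t,z,\iota)&=U(t,\rho(t,\iota),z)+\int_0^th(\sigma,\bar r_\sigma,0)\,d\sigma .
\end{align*}
Here $\chi:\R^d\to\R^d$ is smooth, compactly supported and equal to the identity near $0$. We take it small enough that the densities $\rho(t,\iota)$ form a tame set.

\emph{Step 1: an expansion of the drift gives an expansion of the value.} Suppose that, for some $\nu\in[0,2]$,
\begin{equation}\label{Hnu}
\|A(t,\rho(t,\iota),z)-A(t,\bar r_t,0)-z\cdot E\|_0\le CR^\nu\qquad\text{whenever }R(t,z,\iota)\le1 .
\end{equation}
We claim that \eqref{almost} then holds in each $C^k$ for every $\lambda\in(1,\min\{\vartheta(2+\nu),2+\alpha\}]$.

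Since $w$ is bounded, we may assume $R:=R(s,z,\iota)\le1$. For $\sigma\in[t,s]$ let
\[
Z_\sigma=z+W_\sigma-W_t,\qquad I_\sigma=\iota+\int_t^\sigma Z_{\sigma'}\,d\sigma',\qquad R_\sigma=R(\sigma,Z_\sigma,I_\sigma).
\]
Brownian scaling gives $\EE R_\sigma^q\le C_qR^q$ for all $q\ge0$. Let $r_\sigma$ solve \eqref{F} along $Z$, starting from $\rho(t,\iota)$, and let $r'_\sigma=\rho(\sigma,I_\sigma)$. Write $A'=A(\sigma,r'_\sigma,Z_\sigma)$ and $\bar A=A(\sigma,\bar r_\sigma,0)$. By direct substitution, $r'$ solves \eqref{F} along $Z$ with additional term $\dv J$, where
\[
J=\tfrac12\partial_x(\bar r-r')+(\bar r-r')A'-\bar r\,(A'-\bar A-Z\cdot E)+\big(r_0\,\partial\chi(I)Z-\bar rZ\big)\cdot E .
\]
For small $R_\sigma$, the first two terms are $O(|I_\sigma|)$, the third is $O(R_\sigma^\nu)$, and the last is $O(\sigma|Z_\sigma|)$. In all cases $J=O(1+|Z_\sigma|)$. Thus $\|J_\sigma\|_0\le C(R_\sigma^\nu+R_\sigma^3)$. Since $s\le R^2$, Lemma \ref{lem:stable} gives
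\[
\EE|r_s-r'_s|_{-1}\le CR^{2+\nu}.
\]
Also $|r_\sigma-\bar r_\sigma|_{-1}\le C(s+|\iota|)\le CR$, because both curves are Lipschitz in time.

The backward equation in \eqref{S} now yields
\begin{align*}
w(t,z,\iota)-\EE w(s,Z_s,I_s)={}&\EE\big[U(s,r_s,Z_s)-U(s,r'_s,Z_s)\big]\\
&+\EE\int_t^s\big[h(\sigma,r_\sigma,Z_\sigma)-h(\sigma,\bar r_\sigma,0)\big]d\sigma .
\end{align*}
The first term is $O(R^{\vartheta(2+\nu)})$ by Jensen's inequality. The second is $O(R^{2+\alpha})$. This proves the claim.

\emph{Step 2: iteration.} Condition \eqref{Hnu} always holds with $\nu=0$. Take first $E=0$ and apply Lemma \ref{lem:schauder} with $\lambda=2\vartheta>1$. Setting $t=0$ and $\iota=0$, we see that $\partial_yU(0,r_0,0)$ exists and is bounded in $C^\infty$. From now on take
\[
E_i=\partial_{y_i}A(0,r_0,0).
\]
Suppose Lemma \ref{lem:schauder} applies to the corresponding $w$ with exponent $\lambda$. The linear term of $\pi$ in $z$ must be $z\cdot\partial_yU(0,r_0,0)$. Subtracting $w(t,0,0)$ from $w(t,z,\iota)$ gives, in $C^1$ and for $R\le1$,
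\[
U(t,\rho(t,\iota),z)-U(t,\bar r_t,0)=z\cdot\partial_yU(0,r_0,0)+O\big(R^{\min\{\lambda,2\}}\big).
\]
Moreover,
\[
\tilde b(t,z)-\tilde b(t,0)-z\cdot\partial_y\tilde b(0,0)=O(|z|t^\gamma+|z|^2)=O(R^{1+2\gamma}).
\]
So \eqref{Hnu} holds with the new exponent $\nu=\min\{\lambda,1+2\gamma\}$.

For $\nu\le2$ we have $\vartheta(2+\nu)\ge\nu+(4\vartheta-2)$. Each round therefore gains a fixed amount, even if we lower $\lambda$ slightly to avoid the value $2$. After finitely many rounds $\nu=1+2\gamma$. One more round gives
\begin{equation}\label{expansion}
\|w-\pi\|_k\le C_kR^\lambda,\qquad \lambda=\min\{\vartheta(3+2\gamma),2+\alpha\}\in(2,3).
\end{equation}

\emph{Step 3: the lifted equations.} At $t=0$ and $\iota=0$, \eqref{expansion} is a second order expansion of $\hat u(t_0,\omega,\cdot)$ at every $y_0$, with a uniform remainder. By the converse of Taylor's theorem, this function is $C^{2,\lambda-2}$, uniformly in $t_0\le T'$ and $\omega$, and its Taylor polynomial at $y_0$ is $\pi(0,\cdot)$. The derivatives $\partial_y\hat u$ and $\partial^2_{yy}\hat u$ are uniform limits of difference quotients of $\hat u$, so they are jointly continuous.

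Next,
\[
\hat u(t_0+t,\omega1_{[0,t_0)}+y_01_{[t_0,T]},y_0)=U(t_0+t,\bar r_t,y_0).
\]
Take $z=\iota=0$ in \eqref{expansion}. Since $\lambda>2$, the compensated time derivative exists at the base point, and
\[
\Dt\hat u+h=\partial_t\pi=-\tfrac12\Delta_z\pi=-\tfrac12\Delta_y\hat u .
\]
This is the first equation of \eqref{L}, and it shows that $\Dt\hat u$ is continuous. The second equation of \eqref{L} is \eqref{F} for $\bar r$ at its initial time. Uniqueness is part of Proposition \ref{prop:candidate}.
\end{proof}

\subsection*{Comparison with the literature}

The closest result we know is that of Bouchard-Tan \cite{BT}. They obtain classical solutions of linear path dependent PDEs with H\"older coefficients that depend on the present value and on one integral of the path. Here the memory $r$ is infinite dimensional, and its dynamics involve the unknown $U$. The reduction to one integral is only approximate, and its accuracy depends on the regularity being proved. This is the reason for Step 2. Lemma \ref{lem:schauder} follows the familiar method of approximation at dyadic scales, as in Caffarelli \cite{Caf}.

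\section{A monotone game at or below the threshold}\label{sec:below}

\begin{thm}\label{thm:below}
Let $d=1$ and $T>0$, and let $\alpha,\gamma\in(0,1]$ satisfy $(1+\alpha)(3+2\gamma)\le4$. Write $\zeta=\zeta(\mu)=\int e^{ix}\mu(dx)$, and take
\[
b(t,x)=(t_1-t)_+^\gamma\sin x,\qquad f(x,\mu)=|\zeta|^{\alpha-1}\re(\bar\zeta e^{ix}),\qquad g=0,
\]
with $f=0$ when $\zeta=0$. These data are of class $(\alpha,\gamma)$. For every sufficiently small $t_1\in(0,T)$, there is a smooth positive initial density for which no classical lifted solution exists.
\end{thm}

\begin{proof}
The map $\zeta\mapsto|\zeta|^{\alpha-1}\zeta$ is $\alpha$-H\"older and is the gradient of a convex function. So the data are of class $(\alpha,\gamma)$. They also satisfy $\tilde f(r,y)=f(r)$. The assumption on the exponents gives
\begin{equation}\label{exponents}
\gamma<\tfrac12,\qquad \tfrac12<\beta<1,\qquad \beta(\tfrac32+\gamma)\le1 .
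\end{equation}
Along the forward equation, $\zeta_t=\zeta(r_t)$ obeys
\begin{equation}\label{zeta}
\dot\zeta_t=-\tfrac12\zeta_t+i\int e^{ix}(\tilde b-\partial_xu_t)\,r_t\,dx .
\end{equation}

\emph{Step 1: the value at time $t_1$.} After time $t_1$ the noise does not appear in \eqref{S}. Hence $U_1(r):=U(t_1,r,y)$ does not depend on $y$. If $t\ge t_1$ and $\zeta(r)=0$, the solution from $(t,r,y)$ is $u=0$ together with the heat flow, so $U(t,r,y)=0$. We claim that, for $r$ in a given tame set and $|\zeta(r)|$ small,
\begin{equation}\label{twosided}
c|\zeta(r)|^\beta\le\|U_1(r)\|_0\le C|\zeta(r)|^\beta .
\end{equation}

Put $\zeta=\zeta(r)$ and $r'=r-\pi^{-1}\re(\bar\zeta e^{ix})$. These densities form a tame set, and $\zeta(r')=0$. The upper bound follows from Lemma \ref{lem:holder}, since $H^1(\TT)\subset C^0$. For the lower bound, apply the duality identity \eqref{identity} to the solutions from $r$ and $r'$. Together with \eqref{zeta} and $|\zeta_s|\le1$, it gives
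\begin{align*}
2|\zeta|\,\|U_1(r)\|_0\ge\langle U_1(r),r-r'\rangle
&\ge\EE\int_{t_1}^T\Big(|\zeta_s|^{2\beta}+\tfrac12\langle|\partial_xu_s|^2,r_s\rangle\Big)ds\\
&\ge c\,\EE\int_{t_1}^T\big(|\zeta_s|^{2\beta}+|\dot\zeta_s|^2\big)ds .
\end{align*}
If $|\zeta_s|$ stays above $|\zeta|/2$, the last integral is at least $c|\zeta|^{2\beta}\ge c|\zeta|^{1+\beta}$. Otherwise it is at least $2\int|\zeta_s|^\beta|\dot\zeta_s|\,ds\ge c|\zeta|^{1+\beta}$. This proves \eqref{twosided}.

\emph{Step 2: the initial density.} For complex $a$ with $|a|\le1/4$, solve \eqref{F} with $\omega=0$ from
\[
\ell_a=\frac1{2\pi}\big(1+2\re(\bar ae^{ix})\big),\qquad \zeta(\ell_a)=a .
\]
The map $a\mapsto a-\zeta(r_{t_1})$ is continuous by Lemma \ref{lem:stable}. By \eqref{zeta} it is bounded by $Ct_1$. The constant is independent of $t_1$, since the bounds on $U$ depend only on those of the data (Lemma \ref{lem:backward}). For small $t_1$, Brouwer's theorem gives a fixed point $a$. Take $\ell=\ell_a$, so that $r^*:=\hat r(t_1,0)$ satisfies $\zeta(r^*)=0$.

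Suppose now that a classical lifted solution exists. It is given by \eqref{candidate}. By Step 1, $\hat u(t,0,y)=0$ for all $t\ge t_1$ and all $y$. In particular,
\begin{equation}\label{vanish}
\Dt\hat u=0\quad\text{and}\quad\partial^2_{yy}\hat u=0\qquad\text{at }(t,\omega,y)=(t_1,0,0).
\end{equation}

\emph{Step 3: a small jump shortly before $t_1$.} Fix $L>1$ and let $\delta\downarrow0$. For $N\in\{0,1,L\}$ and $s\in[t_1-\delta,t_1]$, put
\[
\omega^N=N\sqrt\delta\,1_{[t_1-\delta,T]},\qquad r^N_s=\hat r(s,\omega^N),\qquad u^N_s=\hat u(s,\omega^N,N\sqrt\delta).
\]
The right derivative of $u^N_s$ in $s$ is a compensated time derivative of $\hat u$. By \eqref{vanish} and continuity it is $o(1)$. Hence, uniformly in $s$ and $x$,
\begin{equation}\label{frozen}
u^N_s=U_1(r^N_{t_1})+o(\delta).
\end{equation}
By strict non-anticipativity, $u^N_{t_1-\delta}=\hat u(t_1-\delta,0,N\sqrt\delta)$. By \eqref{vanish} again, this is affine in $N$ up to $o(\delta)$. Since $U_1(r^0_{t_1})=0$, we obtain
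\begin{equation}\label{linear}
U_1(r^L_{t_1})=L\,U_1(r^1_{t_1})+o(\delta).
\end{equation}

We next compute $\zeta^N:=\zeta(r^N_{t_1})$. The three flows agree at time $t_1-\delta$, so $r^N_s=r^*+O(\delta)$ in $C^\infty$. Subtract equation \eqref{zeta} for $r^0$ from the one for $r^N$ and integrate over $[t_1-\delta,t_1]$. In the terms containing $\partial_xu$, integrate by parts and use \eqref{frozen} and \eqref{twosided}. The result is
\[
\zeta^N=\frac{i\,\delta^{1+\gamma}}{1+\gamma}\int e^{ix}\big(\sin(x+N\sqrt\delta)-\sin x\big)r^*dx+O\big(\delta^2+\delta|\zeta^N|^\beta\big).
\]
Since $\beta>1/2$, Young's inequality gives $\delta|\zeta^N|^\beta\le\eps|\zeta^N|+C_\eps\delta^2$ for each $\eps>0$. Since $\gamma<1/2$, it follows that
\[
|\zeta^N|=(c_0N+o(1))\,\delta^{3/2+\gamma},\qquad c_0=\frac1{1+\gamma}\Big|\int e^{ix}\cos x\,r^*dx\Big| .
\]
Here $c_0>0$, because the real part of the integral is positive.

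Now \eqref{twosided} and \eqref{linear} give $C|\zeta^L|^\beta\ge cL|\zeta^1|^\beta-o(\delta)$. Divide by $\delta^{\beta(3/2+\gamma)}$, which is at least $\delta$ by \eqref{exponents}, and let $\delta\downarrow0$. We find $CL^\beta\ge cL$, with $c$ and $C$ independent of $L$. This is false for large $L$.
\end{proof}

\subsection*{Comparison with the literature}

It is observed in \cite[Section 2]{CP} that the compensator can fail to exist for path dependent data that react strongly to a jump, such as a running maximum. The data of Theorem \ref{thm:below} have no path dependence, and the equilibrium is a continuous functional by Proposition \ref{prop:candidate}. The sensitivity to a jump is produced by the game, at an interior time.

\section{A smooth game with a nowhere continuous equilibrium}\label{sec:wild}

Let $d=1$, $b=0$ and $\ell=\frac1{2\pi}(1+\frac12\cos x)$. Given $T\le1$, put $\tau=T/2$. Fix a smooth function $\kappa$ with $0<\kappa\le1$ on $[0,\tau)$ and $\kappa=0$ on $[\tau,T]$, and define
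\[
\Theta=\int_0^\tau\kappa(t)\sin W_t\,dt .
\]

\begin{thm}\label{thm:wild}
There is $T_0\in(0,1]$ with the following property. For every $T\le T_0$ and every Borel set $\Gamma\subset\R$, there are couplings $f,g$, which are $C^\infty$ functions of $t$, $x$ and the first six Fourier coefficients of $\mu$, such that:
\begin{enumerate}
\item[(i)] On every stochastic basis, \eqref{S} has exactly one solution, and it is strong.
\item[(ii)] For each $t\in(\tau,T]$, there is a continuous $\Psi_t:\cP\to\R$ with $\Psi_t(m_t)=1_\Gamma(\Theta)$ almost surely.
\item[(iii)] Suppose $\Gamma$ and its complement both have positive Lebesgue measure in every interval. Let $t\in(\tau,T]$, and let $\Xi$ be a Borel map from continuous paths starting at $0$ to $\cP$, with $m_t=\Xi(W)$ almost surely. Then $\Xi$ is discontinuous at every path for the uniform norm. In particular, no classical lifted solution exists.
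\end{enumerate}
\end{thm}

Sets as in (iii) are obtained by the usual construction from fat Cantor sets. We first solve a finite dimensional problem and then embed it exactly in the game.

\subsection*{A finite dimensional forward-backward equation}

\begin{prop}\label{prop:fbsde}
Let $T\le1$ and let $\Gamma$ be Borel. There are bounded smooth maps $F:[0,T]\times\R^5\times\TT\to\R^5$ and $G:\R^5\to\R^5$ such that, on every stochastic basis,
\begin{equation}\label{fbsde}
\xi_t=\int_0^tV_s\,ds,\qquad V_t=\EE\Big[G(\xi_T)+\int_t^TF(s,\xi_s,W_s)\,ds\ \Big|\ \cG_t\Big]
\end{equation}
has exactly one solution. It is adapted to $W$, and for each $t\in(\tau,T]$ the variable $1_\Gamma(\Theta)$ is a linear function of $\xi_t$. The maps $F$ and $G$ can be taken arbitrarily small in the uniform norm.
\end{prop}

The equation will force a number $S_T\in[0,1]$ to be chosen by time $\tau$. One coordinate, $z$, measures how far the earlier forecasts of $S_T$ were from those of $1_\Gamma(\Theta)$. If $z>0$, then $S_T$ is a smooth approximation of $1_\Gamma(\Theta)$, and we make it too accurate to have produced that value of $z$.

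\begin{proof}
Since $|\Theta|\le1$, we regard $\varphi=1_{\Gamma\cap[-1,1]}$ as a function on $\TT$.

\emph{Step 1: forecasts are smooth.} For bounded Borel $\psi$ on $\TT$, let
\[
h^\psi(t,\theta,w)=\EE\,\psi\Big(\theta+\int_t^\tau\kappa(s)\sin(w+W_s-W_t)\,ds\Big),\qquad (t,\theta,w)\in(0,\tau)\times\TT^2 .
\]
For smooth $\psi$, this solves $(X_0+\frac12X_1^2)h=0$, where $X_0=\partial_t+\kappa(t)\sin w\,\partial_\theta$ and $X_1=\partial_w$. These fields and the brackets $\kappa\cos w\,\partial_\theta$ and $-\kappa\sin w\,\partial_\theta$ span the tangent space at every point. By H\"ormander's theorem \cite[Theorem 1.1]{Hor}, every distributional solution is therefore smooth. The closed graph theorem then gives, for compact $K$,
\[
\|h^\psi\|_{C^k(K)}\le C\|h^\psi\|_{L^1}\le C\|\psi\|_{L^1}.
\]
The case $k=0$ shows that the transition laws have bounded densities. The estimate thus extends by approximation to all bounded Borel $\psi$. In particular, $h:=h^\varphi$ is smooth, and
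\begin{equation}\label{density}
\EE[\psi(\Theta)\mid\cG_t]\le C(t)\|\psi\|_{L^1},\qquad 0<t<\tau .
\end{equation}

\emph{Step 2: the coefficients.} For $j\ge0$ let $t_j=\tau(1-2^{-j-1})$. Choose smooth $\varphi_j:\TT\to[0,1]$ such that
\[
\psi_j:=|\varphi_j-\varphi|+|\varphi_{j+1}-\varphi|\qquad\text{satisfies}\qquad C(t_j)\|\psi_j\|_{L^1}\le4^{-j}.
\]
Choose a smooth $\Phi:(0,\infty)\times\TT\to[0,1]$ such that $\Phi(z,\cdot)$ is a convex combination of $\varphi_j$ and $\varphi_{j+1}$ for $2^{-j-1}<z\le2^{-j}$.

Next choose smooth functions $a,c,\varrho$ on $\R$ that are positive on $(\tau,T)$, $(0,\tau)$, $(0,\infty)$, respectively, and zero elsewhere. We require $\int a=1$ and $c,\varrho\le1$. We also require that $\dot ch$ and $\varrho\Phi$ extend smoothly by zero. This is achieved by taking $c$ and $\varrho$ to be locally finite sums of bump functions with sufficiently small coefficients.

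Finally, let $\chi:\R\to[-1,2]$ be smooth, with $0\le\chi'\le1$ and with fixed point set exactly $[0,1]$. Put
\[
\Sigma(\eta,\theta,z)=(1-\varrho(z))\chi(\eta)+\varrho(z)\Phi(z,\theta).
\]
This function is smooth, and it is $1$-Lipschitz in $\eta$. Its set of fixed points in $\eta$ is $[0,1]$ when $z=0$, and is $\{\Phi(z,\theta)\}$ when $z>0$.

In coordinates $\xi=(\theta,p,\eta,q,z)$, define
\begin{align*}
G&=\big(0,\ \Sigma(\eta,\theta,z),\ 0,\ 0,\ 0\big),\\
F&=\Big((\tfrac12\kappa-\dot\kappa)\sin w,\ \ 0,\ \ \tfrac12\ddot a\,p,\ \ \tfrac12\ddot c\,p+\dot c\,h(t,\theta,w),\ \ \kappa\,(q+\tfrac12cp)^2\Big).
\end{align*}
Any solution has $|p|\le2$, and this in turn bounds $q$. We truncate $p$ and $q$ in $F$ smoothly beyond these bounds. This makes $F$ bounded and does not change the solutions.

Given a solution, let
\[
S_t=\EE[\Sigma(\eta_T,\theta_T,z_T)\mid\cG_t],\qquad h_t=\EE[\varphi(\Theta)\mid\cG_t].
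\]
By It\^o's formula, the first component of $V$ is $\kappa\sin W$. Hence $\theta_T=\Theta$ and $h(t,\theta_t,W_t)=h_t$ on $(0,\tau)$. By the product rule, the next three components are $S$, $\frac12(aS-\dot ap)$ and $\frac12(cS-\dot cp)-ch_t$. Therefore
\begin{equation}\label{registers}
\begin{gathered}
p_t=\int_0^tS_s\,ds,\qquad \eta_t+\tfrac12a(t)p_t=\int_0^taS\,ds,\\
e_t:=q_t+\tfrac12c(t)p_t=\int_0^tc(s)(S_s-h_s)\,ds,\qquad \dot z_t=\EE\Big[\int_t^T\kappa e^2ds\ \Big|\ \cG_t\Big].
\end{gathered}
\end{equation}
In particular, $z_T=z_\tau\ge0$ and $\eta_T=\int_\tau^TaS\,ds$.

\emph{Step 3: $S_T$ is known at time $\tau$.} The function $v(t)=\EE(S_t-S_\tau)^2$ is nondecreasing and right-continuous on $[\tau,T]$. Since $\Sigma(S_\tau,\Theta,z_\tau)$ is $\cG_\tau$-measurable,
\[
v(T)\le\EE\big(S_T-\Sigma(S_\tau,\Theta,z_\tau)\big)^2\le\EE(\eta_T-S_\tau)^2\le\int_\tau^Ta\,v\,dt\le v(T).
\]
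So $v=v(T)$ on $(\tau,T)$, and right-continuity at $\tau$ gives $v(T)=0$. Thus $S_T=S_\tau=\eta_T$ is a fixed point of $\Sigma(\cdot,\Theta,z_\tau)$. It follows that $S_T\in[0,1]$, and that $S_T=\Phi(z_\tau,\Theta)$ on the event $\mathcal A=\{z_\tau>0\}$.

\emph{Step 4: $z$ vanishes.} We now have $0\le\dot z\le1$. The process $\dot z$ is a nonnegative right-continuous supermartingale, so $\mathcal A=\{\dot z_0>0\}\in\cG_0$ up to a null set. By \eqref{registers}, Jensen's inequality and $\tau\le1/2$,
\begin{align*}
\EE z_\tau=\EE\Big[1_{\mathcal A}\int_0^\tau s\,\kappa(s)e_s^2\,ds\Big]
&\le\frac{\tau^4}2\,\EE\big[1_{\mathcal A}(S_T-\varphi(\Theta))^2\big]\\
&\le\frac1{32}\,\EE\big[1_{\mathcal A}|S_T-\varphi(\Theta)|\big].
\end{align*}
On the event $\{2^{-j-1}<z_\tau\le2^{-j}\}$, we have $|S_T-\varphi(\Theta)|\le\psi_j(\Theta)$. There we also have $z_{t_j}\ge2^{-j-2}$, because $\tau-t_j\le2^{-j-2}$. Conditioning on $\cG_{t_j}$ and using \eqref{density}, we get
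\[
\EE\big[1_{\mathcal A}|S_T-\varphi(\Theta)|\big]\le\sum_{j\ge0}2^{j+2}\,\EE\big[z_{t_j}\psi_j(\Theta)\big]\le\sum_{j\ge0}2^{j+2}4^{-j}\,\EE z_\tau=8\,\EE z_\tau .
\]
Hence $\EE z_\tau\le\frac14\EE z_\tau$, and $z_\tau=0$ almost surely.

\emph{Step 5: conclusion.} It follows that $e=0$ on $[0,\tau]$, so $S_t=h_t$ for $t<\tau$. Letting $t\uparrow\tau$ gives $\EE[S_T\mid\cG_{\tau-}]=\varphi(\Theta)$. The right side takes values in $\{0,1\}$ and $S_T\in[0,1]$, so $S_T=\varphi(\Theta)$. By \eqref{registers}, this determines $\xi$ as a process adapted to $W$.

Conversely, take $S_t=h_t$ in \eqref{registers} and $\theta_t=\int_0^t\kappa\sin W\,ds$. Then $z=0$ and $\Sigma(\eta_T,\Theta,0)=\varphi(\Theta)$, so we obtain a solution. For $t>\tau$ it satisfies
\[
\eta_t+\tfrac12a(t)p_t=1_\Gamma(\Theta)\int_\tau^ta\,ds .
\]
Finally, multiplying $\xi$ by a small constant multiplies the uniform norms of $F$ and $G$ by that constant.
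\end{proof}

\subsection*{Embedding in the mean field game}

\begin{proof}[Proof of Theorem \ref{thm:wild}]
In this proof primes denote derivatives in $x$.

\emph{Step 1: a family of densities.} For small $\xi\in\R^5$, the map $Q_\xi(x)=x+\sum_{j=1}^5\xi^j\sin jx$ is an odd diffeomorphism of $\TT$. Let $\rho_\xi$ be the image of $\ell$ under $Q_\xi$, which is an even density. Define
\[
\Lambda_\xi=\log\rho_\xi,\qquad v^j_\xi=\sin(jQ_\xi^{-1}),\qquad \phi^j_\xi(x)=\int_0^xv^j_\xi .
\]
Each $\phi^j_\xi$ is periodic, because $v^j_\xi$ is odd. Differentiation gives
\begin{equation}\label{geodesic}
\partial_{\xi^j}\rho_\xi=-(\rho_\xi v^j_\xi)',\qquad \partial_{\xi^i}v^j_\xi=-v^i_\xi\,(v^j_\xi)' .
\end{equation}

At $\xi=0$, the functions $\partial_{\xi^j}\rho_\xi$ are linearly independent cosine polynomials of degree at most six and mean zero. Hence $\xi\mapsto(\int\cos kx\,\rho_\xi\,dx)_{1\le k\le6}$ has a smooth left inverse near $0$. Also $\int e^{ix}\rho_\xi\,dx>0$ for small $\xi$. So from the first six Fourier coefficients of $\rho_\xi(\cdot-w)$ we can smoothly recover $w$, as the argument of the first, and then $\xi$.

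Fix a small $\eps>0$. Composing with this recovery map and multiplying by a fixed cutoff, we assign to each smooth function $\psi(\xi,w)$ a smooth function $\psi^\sharp(\mu)$ of these coefficients, with
\[
\psi^\sharp(\rho_\xi(\cdot-w))=\psi(\xi,w)\quad\text{for }|\xi|\le\eps,\qquad \sup|\psi^\sharp|\le\sup|\psi| .
\]
Let $f_0^\sharp$, $g_0^\sharp$ and $\phi^\sharp$ be the extensions of the $C^\infty$-valued functions
\[
\big(\tfrac14\Lambda_\xi''+\tfrac18(\Lambda_\xi')^2\big)(\cdot-w),\qquad -\tfrac12\Lambda_\xi(\cdot-w),\qquad \phi_\xi(\cdot-w).
\]
None of these depends on $T$ or $\Gamma$.

\emph{Step 2: the game with given inputs.} Let $(F_t)$ be a progressive process and $G_T$ a $\cG_T$-measurable vector, both in $\R^5$ and bounded by $\eps/2$. Consider the random couplings
\begin{equation}\label{random}
f_0^\sharp(\mu)-F_t\cdot\phi^\sharp(\mu),\qquad g_0^\sharp(\mu)-G_T\cdot\phi^\sharp(\mu).
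\end{equation}
Their bounds and Lipschitz constants are universal. By Lemma \ref{lem:short}, there is a universal $T_0\le1$ such that \eqref{S} with these couplings has exactly one solution when $T\le T_0$.

Let $V_t=\EE[G_T+\int_t^TF_s\,ds\mid\cG_t]$ and $\xi_t=\int_0^tV_s\,ds$, so that $|\xi_t|\le\eps$. We claim that the solution is
\begin{equation}\label{explicit}
r_t=\rho_{\xi_t},\qquad u_t=-\Pi_t-\tfrac12\Lambda_{\xi_t},\qquad\text{where }\Pi_t=V_t\cdot\phi_{\xi_t}.
\end{equation}
The first identity in \eqref{geodesic} gives $\partial_tr=-(r\Pi')'=\frac12r''+(ru')'$, which is the forward equation. It also gives $\partial_t\Lambda=-\Pi''-\Lambda'\Pi'$. The second identity, integrated from $x=0$, gives
\[
d\Pi=-\big(\tfrac12(\Pi')^2+F_t\cdot\phi\big)dt+d(\text{martingale}).
\]
The drift of $u$ is therefore
\[
\tfrac12(\Pi')^2+F_t\cdot\phi+\tfrac12\Pi''+\tfrac12\Lambda'\Pi'
=-\tfrac12u''+\tfrac12(u')^2-\big(\tfrac14\Lambda''+\tfrac18(\Lambda')^2-F_t\cdot\phi\big).
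\]
This is the backward equation. The terminal condition holds because $V_T=G_T$.

\emph{Step 3: proof of (i) and (ii).} Take $F,G$ from Proposition \ref{prop:fbsde}, bounded by $\eps/2$, and set
\[
f(t,\mu)=f_0^\sharp(\mu)-F^\sharp(t,\mu)\cdot\phi^\sharp(\mu),\qquad g(\mu)=g_0^\sharp(\mu)-G^\sharp(\mu)\cdot\phi^\sharp(\mu).
\]
By Step 2, the solution of \eqref{fbsde} gives a strong solution \eqref{explicit} of this game.

Conversely, any solution of the game also solves \eqref{S} with the couplings \eqref{random}, where $F_t=F^\sharp(t,m_t)$ and $G_T=G^\sharp(m_T)$. By Step 2 it has the form \eqref{explicit}. Then $m_t=\rho_{\xi_t}(\cdot-W_t)$, so $F_t=F(t,\xi_t,W_t)$ and $G_T=G(\xi_T)$. Thus $\xi$ solves \eqref{fbsde}, which proves (i). For (ii), let $\Psi_t$ be the extension of the linear function in Proposition \ref{prop:fbsde}.

\emph{Step 4: proof of (iii).} Write $W_s=W^\circ_s+sZ$, where $Z=W_T/T$ is Gaussian and independent of the bridge $W^\circ$. For fixed $W^\circ$, consider
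\[
\lambda\longmapsto\int_0^\tau\kappa(s)\sin(W^\circ_s+\lambda s)\,ds .
\]
This is the Fourier transform of a nonzero integrable function supported in $[-\tau,\tau]$. It is therefore real analytic and nonconstant, so it is a diffeomorphism on some subinterval of every interval.

Let $O$ be an open ball of paths. With positive probability, the set of $\lambda$ for which $(W^\circ_s+\lambda s)_{s\le T}$ lies in $O$ is a nonempty open interval. By Fubini's theorem, both events $\{W\in O,\ \Theta\in\Gamma\}$ and $\{W\in O,\ \Theta\notin\Gamma\}$ have positive probability. Hence $\Psi_t\circ\Xi$ takes both values $0$ and $1$ in every ball, and $\Xi$ is nowhere continuous. A classical lifted solution would, by It\^o's formula and (i), provide a continuous $\Xi$.
\end{proof}

\subsection*{Comparison with the literature}

The couplings depend on $T$, and their Lipschitz constants are large. The example is thus consistent with the short time theory of the master equation \cite{CD}. Continuity in the noise is proved by Friz-Gasteratos-Horst-Theodorakopoulos \cite{FGHT} for linear-quadratic games in which the players know the whole rough path in advance. Bayraktar-He-Yu-Yuan \cite{BHYY} relate such pathwise formulations to games with Brownian common noise. We do not know an earlier example of a smooth game with additive noise whose unique strong equilibrium has no continuous version.

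Two ideas in the construction come from elsewhere. Tying the accuracy of a best response to the distance from a target is a device from the counterexample of Khan-Rath-Sun \cite{KRS} for static nonatomic games. The unknown $u+\frac12\log r$ in \eqref{explicit} is the one that turns Schr\"odinger bridges into a Newton equation on Wasserstein space; see Conforti \cite{Con}.

\appendix

\section{Construction of the master field}\label{app:master}

\begin{lemma}\label{lem:backward}
Let $(b_t)$, $(f_t)$ be progressive and let $g$ be $\cG_T$-measurable, all with values in deterministic bounded subsets of $C^\infty$. The equation
\[
du=-\big(\tfrac12\Delta u-\tfrac12|\partial_xu|^2+b\cdot\partial_xu+f\big)dt+dM,\qquad u_T=g,
\]
has exactly one solution bounded in $C^\infty$. Two solutions with the same $b$ satisfy, for $k\ge1$,
\begin{equation}\label{backstab}
\|u_t-u'_t\|_k\le C_k\,\EE\Big[\|g-g'\|_k+\int_t^T\|f_s-f'_s\|_k\,ds\ \Big|\ \cG_t\Big].
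\end{equation}
The bounds on $u$ and the constants $C_k$ depend only on the bounds on the data and on an upper bound for $T$.
\end{lemma}

\begin{proof}
Let $P_s$ be the semigroup of $\frac12\Delta$ and let $H(p)=\frac12|p|^2$. The equation is equivalent to
\[
u_t=\EE\Big[P_{T-t}g+\int_t^TP_{s-t}\big(f_s+b_s\cdot\partial_xu_s-H(\partial_xu_s)\big)ds\ \Big|\ \cG_t\Big].
\]
First replace $H$ by a smooth compactly supported function that equals it on a large ball. Since $\|P_s\psi\|_k\le Cs^{-1/2}\|\psi\|_{k-1}$, Picard iteration converges in $C^1$. Once $\|u\|_{k-1}$ is bounded, we have $\|H(\partial_xu)\|_{k-1}\le C(1+\|u\|_k)$. By induction, the iterates are bounded in every $C^k$.

Now differentiate the equation in $x$. Pair it with the solution of
\[
\partial_s\varrho=\tfrac12\Delta\varrho-\dv\big(\varrho\,(b-\partial_pH(\partial_xu))\big)
\]
started at time $t$ from an arbitrary smooth probability density. With $\|\cdot\|_\infty$ the essential supremum over $x$ and the sample space, this gives
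\[
\|\partial_xu_t\|_\infty\le\|\partial_xg\|_\infty+\int_t^T\big(\|\partial_xf_s\|_\infty+\|\partial_xb_s\|_\infty\|\partial_xu_s\|_\infty\big)ds .
\]
The resulting bound does not depend on the truncation, which can therefore be removed. Finally, subtract the formulas for $u$ and $u'$, and apply the singular Gronwall lemma to $s\mapsto\EE[\|u_s-u'_s\|_k\mid\cG_t]$. This gives \eqref{backstab} and uniqueness.
\end{proof}

For the forward equation, synchronous coupling of the two diffusions gives
\begin{equation}\label{forwstab}
\dd(r_t,r'_t)\le C\,\dd(r_{t_0},r'_{t_0})+C\int_{t_0}^t\langle|\partial_x(u_s-u'_s)|,r_s\rangle\,ds .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:short}]
Given an adapted flow $r$, solve the backward equation and then the forward equation. By \eqref{backstab} and \eqref{forwstab}, this map has Lipschitz constant at most $C(T-t_0)$ for the complete metric $\EE\sup_t\dd(r_t,r'_t)$. It is a contraction when $T-t_0$ is small. The argument also allows $\cG_{t_0}$-measurable initial conditions.
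\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:master}]
Consider two solutions driven by the same $Y$, possibly with different couplings. Write $\tilde f_s,\tilde f'_s,\tilde g,\tilde g'$ for the couplings evaluated along them. The product rule gives the Lasry-Lions identity
\begin{equation}\label{identity}
\begin{aligned}
\EE\langle u_t-u'_t,r_t-r'_t\rangle={}&\EE\langle\tilde g-\tilde g',r_T-r'_T\rangle+\EE\int_t^T\langle\tilde f_s-\tilde f'_s,r_s-r'_s\rangle\,ds\\
&+\frac12\,\EE\int_t^T\langle|\partial_x(u_s-u'_s)|^2,r_s+r'_s\rangle\,ds .
\end{aligned}
\end{equation}
This implies \eqref{duality}. Together with \eqref{forwstab} and \eqref{backstab}, it implies uniqueness. Once $U$ is constructed, its monotonicity follows from \eqref{duality}, and \eqref{translation} follows from uniqueness.

Suppose first that the couplings are Lipschitz. On a short interval ending at $T$, the contraction above gives a solution from $(t,r,y)$ that is adapted to the increments of $W$. Its initial value $U(t,r,y):=u_t$ is deterministic. Conditioning on $\cG_s$ and using uniqueness gives $u_s=U(s,r_s,Y_s)$.

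Let $d_0=\dd(r,r')$ and $n=\|U(t,r,y)-U(t,r',y)\|_1$. By \eqref{backstab}, \eqref{forwstab} and \eqref{duality},
\[
n\le C\sup_s\EE\,\dd(r_s,r'_s)\le C\big(d_0+\sqrt{nd_0}\big).
\]
Thus $n\le Cd_0$, and \eqref{backstab} gives the same bound in every $C^k$. These constants, and the bounds on $U$, do not depend on the length of the interval of existence. We can therefore use $U(t,\cdot,\cdot)$ as a new terminal coupling and reach time $0$ in finitely many steps. Continuity of $U$ in $y$ follows from \eqref{translation}. Continuity in $t$ follows from $U(t,r,y)=\EE U(s,r_s,Y_s)+O(s-t)$.

For continuous couplings, we mollify in Fourier variables, as in Cecchin-Delarue \cite{CeD}. Let $K_n$ be the Fej\'er kernel. Let $Z_n$ be a random real trigonometric polynomial with mean zero in $x$ and the frequencies of $K_n$. We take its law to have a smooth compactly supported density, with $|Z_n|\le(2\pi)^{-d}$. Set
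\[
g^n(\mu)=\EE\,K_n*g\Big((1-\tfrac1n)K_n*\mu+\tfrac1n\big((2\pi)^{-d}+Z_n\big)\Big),
\]
and define $f^n$ in the same way. These couplings are Lipschitz, and they are monotone because $K_n$ is even. They converge uniformly to $g$ and $f$ in each $C^k$.

Apply \eqref{identity} and \eqref{forwstab} to the solutions with indices $n$ and $n'$ and a common starting point. We find that $\EE\sup_s\dd(r^n_s,r^{n'}_s)\to0$ as $n,n'\to\infty$, uniformly in that point. By \eqref{backstab} and the uniform continuity of $f$ and $g$, the fields $U^n$ converge uniformly in each $C^k$ to a limit $U$. Passing to the limit in \eqref{S} completes the proof.
\end{proof}

\section{A pointwise Schauder estimate}\label{app:schauder}

\begin{proof}[Proof of Lemma \ref{lem:schauder}]
Let $n=\lfloor\lambda\rfloor\in\{1,2\}$ and $\delta_j=4^{-j}\delta_0$. For $t\le\delta_j$ put $w_j(t,\cdot)=\mathsf K_{\delta_j-t}w(\delta_j,\cdot)$. Let $v_0=w_0$ and $v_j=w_j-w_{j-1}$. By the semigroup property and the hypotheses,
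\[
v_j(t,\cdot)=\mathsf K_{\delta_j-t}e_j,\qquad\text{where }\|e_j(z,\iota)\|\le CKR(\delta_j,z,\iota)^\lambda .
\]
The kernel of $\mathsf K_s$ is a nondegenerate Gaussian for $s>0$. Rescaling to $\delta_j=1$, we see that on $\{R\le\frac12\sqrt{\delta_j}\}$ each derivative of $v_j$ of weighted order $k$ is bounded by $C_kK\delta_j^{(\lambda-k)/2}$.

Let $\pi_j$ be the Taylor polynomial of $v_j$ at the origin, of weighted degree $n$. It does not contain $\iota$, which has weight three. The equation $(\partial_t+z\cdot\partial_\iota+\frac12\Delta_z)v_j=0$, evaluated at the origin, gives $\partial_t\pi_j+\frac12\Delta_z\pi_j=0$. Since $\lambda>n$, the series $\pi=\sum_j\pi_j$ converges, and its coefficients are bounded by $CK$.

At a point with $\frac12\sqrt{\delta_{J+1}}<R\le\frac12\sqrt{\delta_J}$, we have
\begin{align*}
\|w-\pi\|&\le\|w-w_J\|+\sum_{j\le J}\|v_j-\pi_j\|+\sum_{j>J}\|\pi_j\|\\
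&\le CK\Big(R^\lambda+\sum_{j\le J}\delta_j^{(\lambda-n-1)/2}R^{n+1}+\sum_{j>J}\sum_{k\le n}\delta_j^{(\lambda-k)/2}R^k\Big)\le CKR^\lambda ,
\end{align*}
because $n<\lambda<n+1$. The case $R=0$ follows by continuity. For $R>\frac12\sqrt{\delta_0}$, the estimate follows from the bounds on $w$ and on the coefficients of $\pi$.
\end{proof}

\end{document}
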